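# One Parity Bit per User: Optimal Label Release for User-level Private RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to protect annotators in Reinforcement Learning with Human Feedback (RLHF) is to randomize their preference labels once, without reference to the features of any reward model. Zhang et al. (2025) analyzed this approach for $n$ users with $m$ labels each, and obtained an error bound that grows with $m$. We determine how far the approach can be improved. Let $p$ be the probability that two annotators disagree on a random comparison. For a $d$-dimensional linear reward, the optimal squared error in predicting preferences is

$$\Theta\Big(\frac{d}{n\varepsilon^2\min\{m,1/p\}}\Big).$$

This holds with universal constants, for every feature distribution and locally at every interior reward parameter, once $n$ and $d$ pass explicit thresholds. The lower bound allows a trusted curator to process all labels jointly. The upper bound needs only one bit from each user: a randomized parity of their labels. For Gaussian features, we give a linear-time decoder and the optimal number of users at every signal strength from constant to infinite. We also show that not knowing the signal strength costs a factor of $\Theta(\log m)$.

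## 1 Introduction

RLHF fits a reward model to pairwise comparisons made by human annotators (Ouyang et al., 2022). The prompts and responses are usually public, while the preferences are sensitive. Since each annotator makes many comparisons, Zhang et al. (2025) proposed user-level label differential privacy (DP), which protects all $m$ labels of a user together.

They study two methods. The first applies randomized response (RR) to every label with budget $\varepsilon/m$, and estimates the reward parameter with error $O(d\sqrt m/(\varepsilon\sqrt n))$. The second, AUP-RLHF, privatizes gradients, and its error decreases with $m$. They conclude that RR is unsuitable at the user level.

RR nevertheless has an advantage that gradient methods lack: it never looks at the features. The labels can be released before a feature map is chosen, and any number of models can then be trained at no further privacy cost. Mechanisms with this property are called *feature-oblivious* (Ghazi et al., 2023). An upper bound for one such mechanism leaves open how well the best one can do.

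We show that the answer depends on how often annotators disagree. Each user is worth $\min\{m,1/p\}$ privately released labels, and the way to obtain them is to release a noisy *product* of labels. Our contributions are the following.

1. **A lower bound at each instance.** No feature-oblivious mechanism has squared prediction error below order $d/(n\varepsilon^2\min\{m,1/p\})$, even with a trusted curator (Theorem 1). For constant $p$, the RR bound of Zhang et al. can therefore be improved by a factor of $\sqrt m$ and no more.

2. **A matching mechanism.** Parity-RR attains the bound with one bit per user, no curator and no interaction (Theorem 2). Its squared error is smaller than that of per-label RR by a factor of up to $m^2$. The same release works for any finite class of reward models. The factor $1/\gamma\approx e^{2LB}$ of earlier analyses appears only in the required sample size.

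3. **A complete answer for Gaussian features.** We find the optimal number of users, including for noiseless labels, and attain it in linear time (Theorem 3). With sufficiently decisive annotators, one private bit is worth order $\varepsilon^2m$ non-private labels. A mechanism that does not know how decisive they are must lose a factor of $\log m$, and need lose no more (Theorem 4).

| Release | Squared prediction error |
|---|---|
| RR on every label, budget $\varepsilon/m$ | $\Theta\big(dm/(n\varepsilon^2)\big)$ |
| RR on one label per user | $\Theta\big(d/(n\varepsilon^2)\big)$ |
| Parity-RR | $O\big(d/(n\varepsilon^2\min\{m,1/p\})\big)$ |
| Any feature-oblivious mechanism | $\Omega\big(d/(n\varepsilon^2\min\{m,1/p\})\big)$ |

*Table 1: Local minimax rates for large $n$. All four rows follow from Theorems 1 and 2.*

## 2 Related Work

**Label privacy and RLHF.** Ghazi et al. (2023) defined feature-oblivious label DP and optimized randomizers for a single label. Chowdhury et al. (2024) studied reward estimation with one label per user. They proved a worst-case lower bound of order $d/(L\varepsilon\sqrt n)$ for local randomizers and matched it by RR up to a factor of $1/\gamma$. Chua et al. (2026) give tight bounds for convex optimization under local label DP, also with one label per user. Auddy et al. (2026) study interaction in private regression on vertically partitioned data. The user-level lower bound of Zhang et al. (2025) covers all mechanisms and tends to zero as $m$ grows. To our knowledge, no earlier work determines the value of several labels per user in the feature-oblivious model.

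**User-level local DP.** Acharya et al. (2023) and Kent et al. (2024) study users who privatize several samples at once. The latter find an error floor that persists as $m\to\infty$, analogous to the logarithmic term in Theorem 3. Their randomizers see complete samples. Ours see only labels, which can be uniformly random under every reward parameter.

**Techniques.** The closest antecedent of our lower bound is Hadar et al. (2019). They bound the communication needed to estimate a scalar correlation by strong data processing, and reduce a nonzero correlation to the independent case. They also show that strong correlation helps. We must handle an arbitrary feature distribution and parameter, which we do with an auxiliary variable and Gromov's waist theorem.

Using parities to exploit side information goes back to source coding (Wyner, 1974). Parities whose length is tuned to an error rate appear in Kushilevitz et al. (2000), and randomized parities in the private sketches of Pagh and Stausholm (2021). Our Gaussian decoder borrows the shrinking band of margin-based active learning (Balcan et al., 2007; Yan and Zhang, 2017). Our general decoder uses the local entropy method of Le Cam (1973).

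## 3 Preliminaries

### 3.1 RLHF

A comparison consists of a prompt $s$ and responses $a^0,a^1$. Its differential feature is $x=\phi(s,a^1)-\phi(s,a^0)\in\mathbb R^d$, with law $\mu$. We write labels as $y\in\{\pm1\}$. With $\sigma(z)=1/(1+e^{-z})$, the Bradley–Terry–Luce (BTL) model is

$$\mathbb P_\theta[y=1\mid x]=\sigma(x^\top\theta),\qquad t_\theta(x):=\mathbb E_\theta[y\mid x]=2\sigma(x^\top\theta)-1 .$$

User $i\in[n]$ contributes $(x_{ij},y_{ij})_{j\in[m]}$, and all $nm$ pairs are i.i.d. We write $X$ and $Y$ for the arrays of features and labels.

For linear rewards we use the assumptions of Zhang et al. (2025), except in Section 6.

**Assumption 1 (Boundedness).** The parameter lies in $\Theta_B=\{\theta:\langle\mathbf 1,\theta\rangle=0,\ \|\theta\|_2\le B\}$, and $\|\phi\|_2\le L$. Hence $\|x\|_2\le2L$.

**Assumption 2 (Coverage).** $\mathbb E[xx^\top]\succeq\kappa I$ for some $\kappa>0$.

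Put $\gamma=\sigma'(2LB)$ and $A=L/(\gamma\sqrt\kappa)$. We measure prediction error by $\|\hat t-t_\theta\|_\mu^2$, where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. The corresponding norm on parameters is

$$\|v\|_{H_\theta}^2=v^\top H_\theta v,\qquad H_\theta=\mathbb E[\sigma'(x^\top\theta)^2xx^\top].$$

The letters $c,C$ denote positive universal constants.

**Definition 1 (Disagreement rate).** For two conditionally independent labels $y,y'$ of the same random comparison, let

$$p(\theta)=\mathbb P_\theta[y\ne y']=\tfrac12\big(1-\|t_\theta\|_\mu^2\big)=2\,\mathbb E\,\sigma'(x^\top\theta),\qquad m_{\rm eff}(\theta)=\min\{m,1/p(\theta)\}.$$

### 3.2 Differential Privacy

**Definition 2 (Oblivious mechanism).** An *oblivious mechanism* is a randomized map $M$ on $\{\pm1\}^{n\times m}$ such that

$$\Pr[M(Y)\in O]\le e^\varepsilon\Pr[M(Y')\in O]+\delta$$

for every event $O$ and all $Y,Y'$ that differ in one user's labels. A *decoder* is any randomized function of $X$ and $Z=M(Y)$.

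This is the user-level form of the definition of Ghazi et al. (2023). The mechanism and decoder may be designed with knowledge of $\mu$ and of a small neighborhood containing $\theta^*$. The only restriction is that $M$ does not see the realized features.

Throughout, $0<\varepsilon\le1$ and $\tau=\tanh(\varepsilon/2)$. Our mechanisms have $\delta=0$. Our lower bounds allow $\delta=0$ or, more generally,

$$n\delta\,\big(m+\ln(e/\delta)\big)\le1. \tag{1}$$

## 4 The Limit of Label Randomization

### 4.1 Lower Bound for Oblivious Mechanisms

**Theorem 1.** *Under Assumptions 1 and 2, let $\theta_0\in\Theta_B$ satisfy $\|\theta_0\|_2\le B-1/(100L)$, and let $|x^\top\theta_0|\le\Lambda$ almost surely. Suppose that $d\ge60(\Lambda+1)$ and $n\varepsilon^2\ge dA^2$. Put*

$$\mathcal R=\frac{d}{n\varepsilon^2\,m_{\rm eff}(\theta_0)}.$$

*For every oblivious mechanism and every decoder $\hat t$, there is $\theta^*\in\Theta_B$ with $\|\theta^*-\theta_0\|^2_{H_{\theta_0}}\le\mathcal R$ such that*

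$$\mathbb P_{\theta^*}\big[\|\hat t-t_{\theta^*}\|_\mu^2\ge c\,\mathcal R\big]\ge\tfrac12 .$$

One may always take $\Lambda=2LB$. The decoder need not output a BTL model.

**Corollary 1.** *Under the same conditions, for every oblivious mechanism and decoder $\hat\theta$ there is such a $\theta^*$ for which, with probability at least $1/2$,*

$$\|\hat\theta-\theta^*\|_2\ \ge\ \frac{c\,d}{L\varepsilon\sqrt{n\min\{1,\,mp(\theta_0)\}}}\ \ge\ \frac{c\,d}{L\varepsilon\sqrt n}.$$

The proof gives the decoder a hint $u$ about each comparison, chosen so that $x$ and $y$ are independent given $u$ under $\theta_0$. The waist theorem supplies exponentially many nearby parameters under which $(u,y)$ has *exactly* the same law. These parameters can be distinguished only through the dependence between $Z$ and $X$. A Fourier expansion of the mechanism bounds that dependence.

### 4.2 Consequences for Randomized Response

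**Remark 1.** Per-label RR is an oblivious mechanism for $nm$ users with one label each and budget $\varepsilon/m$. When $n\varepsilon^2\ge mdA^2$, Corollary 1 shows that every decoder for it has error $\Omega(d\sqrt m/(L\varepsilon\sqrt n))$. The growth with $m$ found by Zhang et al. is thus a property of the release, which no change of loss function can remove.

**Remark 2.** In their main regime, $L$ and $B$ are constants and $\kappa=\Theta(1/d)$. The optimal oblivious error is then $\Theta(d/(\varepsilon\sqrt n))$ for every $m$, and it is attained by discarding all but one label per user. Any method whose error tends to zero with $m$, as their bound for AUP-RLHF does, must use the features inside the privacy mechanism.

## 5 Main Method

Theorem 1 leaves room for a large gain when annotators rarely disagree. In that case, the decoder can predict most labels from a rough reward estimate. The mechanism cannot tell which labels those are, but a product of labels lets the decoder cancel them.

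> **Algorithm 1: Parity-RR**
>
> **Input:** budget $\varepsilon$, length $k\le m$, and a finite class $\mathcal G$ of functions with values in $[-1,1]$.
>
> 1. **User $i$** releases $z_i=\prod_{j\le k}y_{ij}$ with probability $\sigma(\varepsilon)$, and $z_i=-\prod_{j\le k}y_{ij}$ otherwise.
> 2. **The decoder** outputs a minimizer $\hat t\in\mathcal G$ of
> $$\widehat{\mathcal L}(g)=\sum_{i=1}^n\Big(z_i-\tau\prod_{j\le k}g(x_{ij})\Big)^2.$$

The release is $\varepsilon$-DP at the user level, since changing any of a user's labels changes the probability of $z_i$ by a factor of at most $e^\varepsilon$. It does not depend on $\mathcal G$.

To see how to choose $k$, note that a small change in the reward moves each of the $k$ factors in $\mathbb E[z_i\mid X]=\tau\prod_jt_{\theta^*}(x_{ij})$. Each squared change is damped by $(1-2p)^{k-1}$ through the other factors. The maximum of $k(1-2p)^{k-1}$ over $k\le m$ has order $\min\{m,1/p\}$.

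**Theorem 2.** *Let $\bar p$ be an upper bound on the disagreement rate, and put $\bar m=\min\{m,1/\bar p\}$. Run Algorithm 1 with the largest odd $k\le\max\{1,\min\{m,1/(4\bar p)\}\}$. Let $0<\beta\le1/2$.*

*(a) Let $(x,y)$ have any distribution whose regression function $t=\mathbb E[y\mid x]$ lies in $\mathcal G$. If $n\varepsilon^2\ge C\ln(|\mathcal G|/\beta)$, then with probability at least $1-\beta$,*

$$\|\hat t-t\|_\mu^2\le\frac{C\ln(|\mathcal G|/\beta)}{n\varepsilon^2\,\bar m}.$$

*(b) Under Assumptions 1 and 2, suppose that $n\varepsilon^2\ge C(d+\ln(1/\beta))A^2\ln A$. There is a finite $\mathcal G\subset\{t_\theta:\theta\in\Theta_B\}$, not depending on $\theta^*$, for which the output $\hat t=t_{\hat\theta}$ satisfies, with probability at least $1-\beta$,*

$$\|\hat t-t_{\theta^*}\|_\mu^2+\|\hat\theta-\theta^*\|_{H_{\theta^*}}^2\le\frac{C\,(d+\ln(1/\beta))}{n\varepsilon^2\,\bar m}.$$

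**Remark 3.** When $\bar p$ is within a constant factor of $p(\theta^*)$, part (b) matches Theorem 1 up to a universal constant. It also matches Corollary 1 whenever $H_{\theta^*}\succeq(cpL^2/d)I$. This holds, for example, when a fraction $\Theta(p)$ of comparisons are near ties whose features have second moment $\Omega(L^2/d)I$.

## 6 Gaussian Features

We now give a setting in which the decoder is efficient and no separate lower threshold on $n$ is needed. Let $x\sim\mathcal N(0,I_d)$ and $\theta^*=bv^*$, where $\|v^*\|_2=1$ and $b\in[1,\infty]$. The case $b=\infty$ means $y=\operatorname{sign}(x^\top v^*)$. Here $p=\Theta(1/b)$. The target is $v^*$, which determines the ranking of responses.

The decoder refines its estimate in stages, using longer parities as the estimate improves. If exactly one comparison in a parity lies close to the current decision boundary, the decoder cancels the others. It thereby obtains a noisy label for that informative comparison.

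> **Algorithm 2: Multiscale Parity-RR**
>
> **Schedule.** Let $r_s=\frac12(127/128)^{s-1}$, and let $S$ be least with $r_{S+1}\le\alpha$. Put $h_s=r_s+1/b$ and $d'=d+\ln((S+1)/\beta)$. Let $k_s$ be the largest power of two that is at most $\max\{1,\min\{m,1/(6h_s)\}\}$. Form disjoint groups of users of sizes
> $$n_0=\lceil Cd'/\varepsilon^2\rceil,\qquad n_s=\lceil Cd'h_s/(\varepsilon^2k_sr_s^2)\rceil\quad(1\le s\le S).$$
>
> **Release.** Group $s$ runs Step 1 of Algorithm 1 with length $k_s$, where $k_0=1$.
>
> **Decoding.**
>
> 1. Let $v$ be the normalization of $\sum_iz_ix_{i1}$ over group $0$.
> 2. For $s=1,\dots,S$, put $\psi(a)=\operatorname{sign}(a)\mathbf 1\{|a|>h_s\}$ and $\Pi=I-vv^\top$. Let $\bar G$ be the average over group $s$ of
> $$G_i=\frac{z_i}{\tau k_s}\sum_{j\le k_s}\mathbf 1\{|x_{ij}^\top v|\le h_s\}\,\Pi x_{ij}\prod_{l\le k_s,\ l\ne j}\psi(x_{il}^\top v).$$
> Replace $v$ by $(v+\bar G)/\|v+\bar G\|_2$.
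> 3. Output $\hat v=v$.

The schedule is fixed in advance, so all users release their bits at once. Define

$$\Gamma=\ln\frac1\alpha+\frac1{m\alpha}+\frac1{b\min\{m,b\}\,\alpha^2}.$$

**Theorem 3.** *Let $d\ge C$, $0<\alpha\le c$ and $b\in[1,\infty]$.*

*(a) If an oblivious mechanism and a decoder achieve $\|\hat v-v^*\|_2\le\alpha$ with probability at least $2/3$ for every $v^*$, then $n\ge c\,d\,\Gamma/\varepsilon^2$.*

*(b) Algorithm 2 achieves this accuracy with probability at least $1-\beta$, in time $O(nmd)$, using*

$$n\le C\Big(d+\ln\frac{\ln(1/\alpha)}{\beta}\Big)\frac{\Gamma}{\varepsilon^2}\quad\text{users.}$$

For constant $\beta$, the bounds agree up to constants whenever $\ln\ln(1/\alpha)\le d$.

**Remark 4.** Without privacy, the required number of labels is $\widetilde\Theta(d/\alpha+d/(b\alpha^2))$ (Hsu and Mazumdar, 2024). For $m\le\min\{b,1/(\alpha\ln(1/\alpha))\}$, Theorem 3 gives

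$$nm=\Theta\Big(\frac1{\varepsilon^2}\Big(\frac d\alpha+\frac d{b\alpha^2}\Big)\Big).$$

In this range and at constant $\varepsilon$, one private bit per user is as useful as all $m$ labels in the clear, up to logarithms. Per-label RR needs $\Omega(m^2)$ times as many users, by the substitution in Remark 1.

Both algorithms use the noise level to select parity lengths. The last result gives the price of not knowing it.

**Theorem 4.** *Let $d\ge C$.*

*(a) There is a release that depends on neither $b$ nor $\alpha$ and supports the accuracy guarantee of Theorem 3(b) with $\log_2(2m)$ times as many users.*

*(b) For every oblivious mechanism there is a $b\in[1,m]$ such that, for every $\alpha\le c$, the guarantee in Theorem 3(a) requires*

$$n\ge\frac{c\,d\log_2(2m)}{\varepsilon^2b^2\alpha^2}.$$

*In both parts the decoder is told $b$.*

For $b\le m$ and $\alpha\le b^{-2}$ we have $\Gamma=\Theta(1/(b^2\alpha^2))$. The factor $\log m$ is therefore both necessary and sufficient.

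## 7 Conclusion

When preference labels are privatized without their features, a user is worth $\min\{m,1/p\}$ privately released labels. A randomized parity attains this value, and a trusted curator cannot exceed it by more than a constant. For noisy annotators, this limits any repair of user-level randomized response. For decisive annotators, it gives a reusable release whose accuracy improves with each user's contribution.

## 8 Limitations

Our lower bounds concern oblivious mechanisms. We do not address the dimension gap that Zhang et al. leave for mechanisms that see the features. We assume independent comparisons and a common reward parameter, which excludes designs that deliberately show the same comparison to many users. Theorem 1 needs $d\gtrsim\Lambda+1$. The decoder in Theorem 2(b) uses $\mu$ and is not efficient. We treat only pairwise comparisons and $\varepsilon\le1$, and we report no experiments.

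## Appendix A: Omitted Proofs

### A.1 Information in an Oblivious Release

Let $(x,u,y)$ be a random triple with $y\in\{\pm1\}$ not constant. Let $X,U,Y$ be $n\times m$ arrays of i.i.d. copies, and let $Z=M(Y)$. Write

$$\nu=\mathbb Ey,\qquad V=1-\nu^2,\qquad t=\mathbb E[y\mid x,u],\qquad\bar t=\mathbb E[y\mid u],$$

and put $\rho=\operatorname{Var}(t)/V$ and $\bar\rho=\operatorname{Var}(\bar t)/V$. Thus $0\le\bar\rho\le\rho\le1$.

**Lemma 1.** *For every oblivious mechanism satisfying (1), there are weights $w_1,\dots,w_m\ge0$, depending only on $M$ and $\nu$, such that*

$$\sum_kw_k\le4n\varepsilon^2,\qquad\sum_kkw_k\le4n\varepsilon^2mV,$$

$$I(X;Z\mid U)\le1+\sum_kw_k(\rho^k-\bar\rho^k). \tag{2}$$

*In particular,*

$$I(X;Z\mid U)\le1+4n\varepsilon^2\,\mathbb E(t-\bar t)^2\,\min\Big\{m,\frac1{\mathbb E[1-\bar t^2]}\Big\}. \tag{3}$$

*Proof.* **Reduction to one user.** Subscripts denote rows. By the chain rule and independence of the rows,

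$$I(X;Z\mid U)=\sum_iI(X_i;Z,X_{<i},U_{-i}\mid U_i)\le\sum_iI(X_i;Z,Y_{-i}\mid U_i).$$

The inequality holds because, given $Y_{-i}$, the pair $(X_{-i},U_{-i})$ is independent of $(X_i,U_i,Z)$.

Fix $i$ and put $W=(Z,Y_{-i})$. This variable is generated from $Y_i$ by a kernel $(P_{\mathbf y})_{\mathbf y\in\{\pm1\}^m}$ that depends only on $M$ and $\nu$. Averaging the privacy inequality over $Y_{-i}$ gives $P_{\mathbf y}(O)\le e^\varepsilon P_{\mathbf y'}(O)+\delta$ for all $\mathbf y,\mathbf y'$ and $O$.

**Removing $\delta$.** We use a standard clipping argument. Put $Q=P_{(1,\dots,1)}$. Discard the part of $P_{\mathbf y}$ that is singular to $Q$, and clip the remaining density to $[e^{-\varepsilon},e^\varepsilon]$. This removes mass $\delta_+\le\delta$ and adds mass $\delta_-\le\delta$. Then move the density linearly towards the appropriate endpoint of the interval until it integrates to one.

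The result is a density $o\mapsto f_o(\mathbf y)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $Q$. Its total variation distance from $P_{\mathbf y}$ is at most $(\delta_++\delta_-+|\delta_+-\delta_-|)/2\le\delta$.

Given $Y_i$, draw $W'$ from this density, coupled with $W$ so that $F=\mathbf 1\{W\ne W'\}$ has mean at most $\delta$. By data processing,

$$I(X_i;W\mid U_i)\le I(X_i;W'\mid U_i)+I(Y_i;W,F\mid W',U_i).$$

The last term is at most the entropy of $F$ plus $\mathbb P[F=1]\,m\ln2$, and hence at most $\delta\ln(e/\delta)+\delta m$. By (1), these terms sum over $i$ to at most $1$.

**Fourier expansion.** Extend $f_o$ multilinearly to $[-1,1]^m$. Let $\mathbf t$ and $\bar{\mathbf t}$ be the vectors of conditional means for user $i$. The density of $W'$ is $f_o(\mathbf t)$ given $(X_i,U_i)$, and it is $f_o(\bar{\mathbf t})\ge e^{-\varepsilon}$ given $U_i$. Bounding KL divergence by $\chi^2$ divergence,

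$$I(X_i;W'\mid U_i)\le e^\varepsilon\int\mathbb E\big(f_o(\mathbf t)-f_o(\bar{\mathbf t})\big)^2\,dQ(o).$$

Expand $f_o=\sum_{T\subseteq[m]}\hat f_o(T)\chi_T$, where $\chi_T(\mathbf a)=\prod_{j\in T}\big((a_j-\nu)/\sqrt V\big)$. The coordinates are independent, $\mathbb Et=\mathbb E\bar t=\nu$, and $\operatorname{Cov}(t,\bar t)=\operatorname{Var}(\bar t)$. Therefore

$$\mathbb E\big(f_o(\mathbf t)-f_o(\bar{\mathbf t})\big)^2=\sum_{T\ne\emptyset}\hat f_o(T)^2\big(\rho^{|T|}-\bar\rho^{|T|}\big).$$

Let $w_k$ be the sum over users of $e^\varepsilon\int\sum_{|T|=k}\hat f_o(T)^2\,dQ(o)$. This proves (2).

The values of $f_o$ lie in an interval of length $2\sinh\varepsilon$, so

$$\sum_{T\ne\emptyset}\hat f_o(T)^2=\operatorname{Var}f_o(Y_i)\le\sinh^2\varepsilon,\qquad\sum_{T\ni j}\hat f_o(T)^2=V\,\mathbb E\big(\partial_jf_o(Y_i)\big)^2\le V\sinh^2\varepsilon .$$

Since $e^\varepsilon\sinh^2\varepsilon\le4\varepsilon^2$ for $\varepsilon\le1$, both bounds on the weights follow.

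Finally, $\rho^k-\bar\rho^k\le k(\rho-\bar\rho)$. If $\bar\rho<1$, convexity on $[\bar\rho,1]$ also gives $\rho^k-\bar\rho^k\le(\rho-\bar\rho)/(1-\bar\rho)$. Substituting $\rho-\bar\rho=\mathbb E(t-\bar t)^2/V$ and $1-\bar\rho=\mathbb E[1-\bar t^2]/V$ proves (3). ∎

**Lemma 2.** *Consider laws of $(x,u,y)$ indexed by a finite set $\mathcal T$. Suppose that they share the same $(x,u)$-marginal and the same $(u,y)$-marginal, and that $I(X;Z\mid U)\le J$ under each. Then any rule based on $(X,Z)$ identifies a uniformly random index with probability at most $(J+\ln2)/\ln|\mathcal T|$.*

*Proof.* The measure $P_UP_{X\mid U}P_{Z\mid U}$ is the same for all indices. The KL divergence of the law of $(X,U,Z)$ from this measure equals $I(X;Z\mid U)$. Hence the mutual information between the index and $(X,U,Z)$ is at most $J$, and Fano's inequality applies. ∎

### A.2 Proof of Theorem 1 and Corollary 1

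We use the following published result.

**Waist theorem** (Gromov, 2003; Memarian, 2011, Theorem 1). *Let $\Phi:S^{D-1}\to\mathbb R^K$ be continuous, with $K\le D-1$. There is a fiber of $\Phi$ whose geodesic $\vartheta$-neighborhood has, for every $\vartheta>0$, at least the volume of the $\vartheta$-neighborhood of an equatorial $S^{D-1-K}$.*

Write $H$, $p$ and $m_{\rm eff}$ for the values at $\theta_0$. We repeatedly use that $\ln\sigma$ and $\ln\sigma'$ are 1-Lipschitz.

**A sphere of parameters.** Take the span of eigenvectors for the $\lceil d/2\rceil$ smallest eigenvalues of $H$, and let $\mathcal V$ be its intersection with $\mathbf 1^\perp$. Its dimension satisfies $D\ge d/2-1\ge\max\{28(\Lambda+1),d/3\}$. Since $\sigma'\le1/4$, we have $\operatorname{tr}H\le L^2p/2$. Thus

$$\|v\|_H^2\le\frac{L^2p}{d}\|v\|_2^2\qquad(v\in\mathcal V). \tag{4}$$

Set

$$r=\frac1{100}\sqrt{\frac D{n\varepsilon^2m_{\rm eff}}}\le\frac1{100A},\qquad\mathcal S=\{\theta_0+v:v\in\mathcal V,\ \|v\|_H=r\}.$$

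As $H\succeq\gamma^2\kappa I$, every $\theta\in\mathcal S$ has $\|\theta-\theta_0\|_2\le1/(100L)$. Hence $\mathcal S\subset\Theta_B$, and $|x^\top(\theta-\theta_0)|\le1/50$ on $\mathcal S$.

**The hint.** For a feature $x$, let $\varsigma=\operatorname{sign}(x^\top\theta_0)$, with $\operatorname{sign}0=1$, and let $\ell=\lfloor|x^\top\theta_0|\rfloor$. Define

$$q_\theta=\mathbb P_\theta[y=-\varsigma\mid x],\qquad q=q_{\theta_0},\qquad\pi_\ell=\sigma(-\ell-1),\qquad\omega=\frac{q-\pi_\ell}{1-\pi_\ell}.$$

Then $\pi_\ell\le q\le e\pi_\ell$ and $0\le\omega\le q\le1/2$. Given $x$, generate $(u,y)$ as follows.

- With probability $\omega$, set $u=(*,\varsigma)$ and $y=-\varsigma$.
- Otherwise, set $u=(\ell,\varsigma)$, and let $y=-\varsigma$ with probability
$$\tilde q_\theta=\pi_\ell+\frac{q_\theta-q}{1-\omega}.$$

For $\theta\in\mathcal S$ we have $|\tilde q_\theta-\pi_\ell|\le2(e^{1/50}-1)e\pi_\ell\le\pi_\ell/2$. So $\tilde q_\theta\in[\pi_\ell/2,1/2]$ is a valid probability. Since $\omega+(1-\omega)\tilde q_\theta=q_\theta$, the pair $(x,y)$ follows the BTL model. The law of $(x,u)$ does not depend on $\theta$.

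**The information bound.** In the notation of Lemma 1, $t=-\varsigma$ in the first case and $t=\varsigma(1-2\tilde q_\theta)$ in the second. The variable $\bar t$ is the best $L^2$ approximation of $t$ by a function of $u$. Compare it with the function that equals $-\varsigma$ in the first case and $\varsigma(1-2\pi_\ell)$ in the second. This gives

$$\mathbb E(t-\bar t)^2\le4\,\mathbb E\frac{(q_\theta-q)^2}{1-\omega}\le8e^{1/25}\|\theta-\theta_0\|_H^2\le10r^2 .$$

Also, since $q\ge\sigma'(x^\top\theta_0)$,

$$\mathbb E[1-\bar t^2]\ge\mathbb E[1-t^2]=4\,\mathbb E\big[(1-\omega)\tilde q_\theta(1-\tilde q_\theta)\big]\ge\frac{\mathbb E\pi_\ell}2\ge\frac{\mathbb Eq}{2e}\ge\frac p{11}.$$

By (3), every $\theta\in\mathcal S$ satisfies

$$I(X;Z\mid U)\le1+440\,n\varepsilon^2m_{\rm eff}\,r^2=1+0.044D. \tag{5}$$

**Matching the marginals.** Identify $(\mathcal S,\|\cdot\|_H/r)$ with $S^{D-1}$. The law of $(u,y)$ is determined by the continuous map

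$$\Phi(\theta)=\big(\mathbb P_\theta[u=(\ell,\varsigma),\ y=-\varsigma]\big)_{\ell,\varsigma}\in\mathbb R^K,\qquad K=2(\lfloor\Lambda\rfloor+1)\le D/14 .$$

The $\pi/8$-neighborhood of $S^{D-1-K}$ consists of the points whose first $K$ coordinates have squared norm at most $\sin^2(\pi/8)$, which exceeds $1/7$. For a uniform point, that squared norm has mean $K/D\le1/14$. By Markov's inequality, the neighborhood has normalized measure at least $1/2$. The waist theorem gives a fiber of $\Phi$ with the same property.

Let $\mathcal T$ be a maximal $\pi/8$-separated subset of this fiber. The caps of radius $\pi/4$ around $\mathcal T$ cover the neighborhood of the fiber. The standard bound $e^{-D\cos^2\vartheta/2}$ for a cap of radius $\vartheta$ shows that each has measure at most $e^{-D/4}$. Hence $|\mathcal T|\ge e^{D/4}/2$. Distinct $\theta,\theta'\in\mathcal T$ satisfy $\|\theta-\theta'\|_H\ge2r\sin(\pi/16)\ge0.39r$.

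**Conclusion.** By Lemma 2 and (5), no rule identifies a uniform element of $\mathcal T$ with probability above

$$\frac{1+0.044D+\ln2}{D/4-\ln2},$$

which is at most $1/2$ for $D\ge28$. For distinct elements of $\mathcal T$, the mean value theorem and (4) give

$$\|t_\theta-t_{\theta'}\|_\mu\ge2e^{-1/50}\cdot0.39\,r,\qquad\|\theta-\theta'\|_2\ge0.39\,r\sqrt{\frac d{L^2p}}.$$

An estimate with error below half of the relevant separation identifies the parameter. Using $D\ge d/3$ and $p\,m_{\rm eff}=\min\{1,mp\}$ proves the theorem and the corollary. ∎

### A.3 Proof of Theorem 2

For $g$ with values in $[-1,1]$, write $g^{\otimes k}(x_1,\dots,x_k)=\prod_jg(x_j)$ and

$$\Delta(g,g')=\|g^{\otimes k}-g'^{\otimes k}\|_{L^2(\mu^k)}.$$

Let $t$ be the true regression function and $p$ its disagreement rate. The chosen $k$ is odd and at least $\bar m/12$. Moreover, either $k=1$ or $kp\le1/4$.

**Lemma 3.** *(i) If $\Delta(g,t)\le1/2$, then $\|g-t\|_\mu^2\le8\Delta(g,t)^2/k$.*

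*(ii) For all $g,g'$, we have $\Delta(g,g')^2\le k\|g-g'\|_\mu^2+(\|g\|_\mu^k-\|g'\|_\mu^k)^2$.*

*Proof.* Both parts use the identity $\Delta(g,g')^2=\|g\|_\mu^{2k}+\|g'\|_\mu^{2k}-2\langle g,g'\rangle_\mu^k$.

(i) The case $k=1$ is immediate. Otherwise $\|t\|_\mu^{2k}=(1-2p)^k\ge1/2$. Since $k$ is odd and $\Delta^2\le1/4$, we must have $\langle g,t\rangle_\mu>0$. Put $a=(\|g\|_\mu^2+\|t\|_\mu^2)/2\le1$ and $\eta=\|g-t\|_\mu^2/2$. Then $\langle g,t\rangle_\mu=a-\eta\le ae^{-\eta}$. By convexity, $2a^k\le\|g\|_\mu^{2k}+\|t\|_\mu^{2k}$. Hence

$$\Delta^2\ge\big(\|g\|_\mu^{2k}+\|t\|_\mu^{2k}\big)(1-e^{-k\eta})\ge\tfrac12(1-e^{-k\eta}).$$

It follows that $k\eta\le-\ln(1-2\Delta^2)\le4\Delta^2$.

(ii) We have

$$\Delta^2-(\|g\|_\mu^k-\|g'\|_\mu^k)^2=2\big[(\|g\|_\mu\|g'\|_\mu)^k-\langle g,g'\rangle_\mu^k\big].$$

The map $z\mapsto z^k$ is $k$-Lipschitz on $[-1,1]$. So the right side is at most $2k(\|g\|_\mu\|g'\|_\mu-\langle g,g'\rangle_\mu)\le k\|g-g'\|_\mu^2$. ∎

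**Lemma 4.** *There is a universal $c_0>0$ such that, whenever $\Delta(g,t)\ge2\Delta(g_0,t)$,*

$$\mathbb P\big[\widehat{\mathcal L}(g)\le\widehat{\mathcal L}(g_0)\big]\le\exp\big(-c_0n\varepsilon^2\Delta(g,t)^2\big).$$

*Proof.* Write $\Delta=\Delta(g,t)$. One user's contribution to $\widehat{\mathcal L}(g)-\widehat{\mathcal L}(g_0)$ is

$$\tau(g_0^{\otimes k}-g^{\otimes k})\,(2z-\tau g^{\otimes k}-\tau g_0^{\otimes k}).$$

Since $\mathbb E[z\mid x_1,\dots,x_k]=\tau t^{\otimes k}$, its mean is $\tau^2(\Delta^2-\Delta(g_0,t)^2)\ge\frac34\tau^2\Delta^2$. Its absolute value is at most $8$, and its second moment is at most $16\tau^2\Delta(g,g_0)^2\le36\tau^2\Delta^2$. Bernstein's inequality and $\tau\ge0.46\,\varepsilon$ complete the proof. ∎

**Part (a).** Apply Lemma 4 with $g_0=t$ and take a union bound. With probability at least $1-\beta$,

$$\Delta(\hat t,t)^2\le\frac{\ln(|\mathcal G|/\beta)}{c_0n\varepsilon^2}\le\frac14.$$

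Lemma 3(i) gives the claim.

**Part (b).** Put $d_\beta=d+\ln(1/\beta)$, $N=n\varepsilon^2/d_\beta$ and $\zeta^2=C_1/N$, where $C_1$ is a large constant. Let $\mathcal G$ be a maximal $\zeta$-separated subset of $\{t_\theta:\theta\in\Theta_B\}$ in the metric $\Delta$. Choose $g_0\in\mathcal G$ with $\Delta(g_0,t)\le\zeta$, and write $H=H_{\theta^*}$.

Since $\kappa\le4L^2$, we have $1/\gamma\le2A$ and $A\ge2$. The hypothesis reads $N\ge CA^2\ln A$, so $2\zeta\le1/(3A)$ if $C$ is large relative to $C_1$. Call $\theta$ *near* if $\Delta(t_\theta,t)\le1/(3A)$, and *far* otherwise.

*Near points.* On $\Theta_B$ we have $\|t_\theta-t\|_\mu\ge2\gamma\sqrt\kappa\,\|\theta-\theta^*\|_2$. By Lemma 3(i), a near point satisfies

$$|x^\top(\theta-\theta^*)|\le A\|t_\theta-t\|_\mu\le\sqrt8/3<1.$$

Thus any two near points satisfy

$$2e^{-1}\|\theta-\theta'\|_H\le\|t_\theta-t_{\theta'}\|_\mu\le2e\|\theta-\theta'\|_H. \tag{6}$$

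Let $\Psi(\theta)=(\sqrt k\,H^{1/2}\theta,\ \|t_\theta\|_\mu^k)\in\mathbb R^{d+1}$. Lemma 3(i), inequality (6) and the reverse triangle inequality in $L^2(\mu^k)$ give

$$\|\Psi(\theta)-\Psi(\theta^*)\|_2\le C\Delta(t_\theta,t).$$

Lemma 3(ii) and (6) give

$$\Delta(t_\theta,t_{\theta'})\le C\|\Psi(\theta)-\Psi(\theta')\|_2.$$

By a volume comparison in $\mathbb R^{d+1}$, at most $(C2^j)^{d+1}$ near points of $\mathcal G$ lie within $\Delta$-distance $2^{j+1}\zeta$ of $t$. By Lemma 4, the probability that some near point at distance at least $2\zeta$ has loss at most $\widehat{\mathcal L}(g_0)$ is bounded by

$$\sum_{j\ge1}(C2^j)^{d+1}\exp(-c_0C_14^jd_\beta).$$

This is at most $\beta/2$ for large $C_1$.

*Far points.* We have $\Delta(t_\theta,t_{\theta'})\le kL\|\theta-\theta'\|_2$, so $|\mathcal G|\le(1+2kLB/\zeta)^d$. Since $p\ge2\gamma$, we have $k\le1/\gamma$. Also $2LB\le\ln(1/\gamma)\le1/\gamma$. Hence $2kLB\le4A^2$. The probability that some far point has loss at most $\widehat{\mathcal L}(g_0)$ is therefore bounded by

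$$(1+4A^2\sqrt N)^d\exp\Big(-\frac{c_0Nd_\beta}{9A^2}\Big).$$

This is at most $\beta/2$ because $N\ge CA^2\ln A$.

Outside these two events, $\Delta(\hat t,t)<2\zeta$. Lemma 3(i) and (6) give the stated bound. ∎

### A.4 Proof of Theorem 3

Under direction $v$, the label can be written as $y_v=\operatorname{sign}(x^\top v+\xi/b)$, where $\xi$ is an independent standard logistic variable. Let $\varphi$ be the standard normal density and $g\sim\mathcal N(0,1)$. We use three elementary estimates:

$$\mathbb P[y_v\ne y_{v'}]\le\|v-v'\|_2,\qquad\mathbb P[y_v\ne\operatorname{sign}(x^\top v)]\le\frac1b,\qquad\mathbb E\operatorname{sech}^2\frac{bg}2\ge\frac1{3b}. \tag{7}$$

For the first, assume $\|v-v'\|_2\le1$. The Gaussians $g_\pm=x^\top(v\pm v')/2$ are independent, and $\operatorname{Var}g_+\ge1/2$. The labels differ only if $|g_++\xi/b|\le|g_-|$. This event has probability at most $2\mathbb E|g_-|/\sqrt\pi\le\|v-v'\|_2$. The second probability is $\mathbb E\sigma(-b|g|)\le2\varphi(0)(\ln2)/b$. For the third, restrict to $|g|\le1/b$ to obtain the lower bound $2\varphi(1)\operatorname{sech}^2(1/2)/b$.

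**Part (a).** For $\zeta\le1$, the sphere $S^{D-1}$ has a $\zeta$-separated subset of size at least $\zeta^{-(D-1)}$. This follows by lifting a packing of the unit ball of $\mathbb R^{D-1}$.

First take $u$ constant, and let $\mathcal T$ be such a subset of $S^{d-1}$ with $\zeta=3\alpha$. The label is uniform under every direction, so Lemma 2 applies, with $J=1+4n\varepsilon^2$ by (2). This gives $n\varepsilon^2\ge cd\ln(1/\alpha)$.

Next let $u=x^\top e_1$ and $r=6\alpha$. Consider the directions

$$v=(\sqrt{1-r^2},\ r\eta), \tag{8}$$

where $\eta$ ranges over a $\frac12$-separated subset of $S^{d-2}$ of size at least $2^{d-2}$. These directions are $3\alpha$-separated. By rotation invariance, they give the same law of $(u,y)$.

We claim that

$$\mathbb E(t-\bar t)^2\le\min\{6r,\ br^2\}. \tag{9}$$

The regression function under $e_1$ depends only on $u$. So Jensen's inequality and (7) give $\mathbb E(t-\bar t)^2\le4\,\mathbb P[y_v\ne y_{e_1}]\le4\sqrt2\,r$. For finite $b$, the Gaussian Poincaré inequality in the direction $(0,\eta)$ gives

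$$\mathbb E(t-\bar t)^2\le\frac{b^2r^2}4\,\mathbb E\operatorname{sech}^4\frac{bg}2\le\frac{b^2r^2}4\cdot\frac{8\varphi(0)}{3b}\le br^2.$$

This proves (9). By (7), $\mathbb E[1-\bar t^2]\ge\mathbb E[1-t^2]\ge1/(3b)$. Lemma 2 and (3) now yield

$$cd\le n\varepsilon^2\min\{\alpha,b\alpha^2\}\min\{m,b\}.$$

This gives the remaining two terms of $\Gamma$.

**Part (b).** We use the following consequence of Bernstein's inequality and a $\frac12$-net of the sphere. Let $G_1,\dots,G_N$ be i.i.d. vectors in $\mathbb R^d$ with $\mathbb E|\eta^\top G_i|^q\le\frac{q!}2K_1K_2^{q-2}$ for all unit $\eta$ and all integers $q\ge2$. Then, with probability at least $1-\beta/(S+1)$,

$$\|\bar G-\mathbb E\bar G\|_2\le C\Big(\sqrt{\frac{K_1d'}N}+\frac{K_2d'}N\Big). \tag{10}$$

*Initialization.* The vector $z_ix_{i1}/\tau$ has mean $\lambda_0v^*$, where $\lambda_0=\mathbb E[g\tanh(bg/2)]\ge\mathbb E[g\tanh(g/2)]>0$. Since $\mathbb E|g|^q\le q!/2$, inequality (10) applies with $K_1=\tau^{-2}$ and $K_2=\tau^{-1}$. The average is then within $\lambda_0/4$ of its mean, so its normalization is within $r_1=1/2$ of $v^*$.

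Now fix a stage and drop its subscript. Condition on the earlier groups, and assume $\|v-v^*\|_2\le r$. Write $v^*=v\cos\vartheta+v^\perp\sin\vartheta$, with $v^\perp$ a unit vector orthogonal to $v$ and $0\le\sin\vartheta\le r$.

*Mean of the update.* By independence of the $k$ comparisons,

$$\mathbb EG_i=\varrho^{\,k-1}\,\mathbb E\big[y\,\mathbf 1\{|x^\top v|\le h\}\,\Pi x\big],\qquad\varrho=\mathbb E[y\,\psi(x^\top v)].$$

By (7), with the first estimate applied to noiseless labels,

$$1-\varrho\le\mathbb P[|x^\top v|\le h]+2\,\mathbb P[y\ne\operatorname{sign}(x^\top v)]\le h+2(1/b+r)=3h.$$

Either $k=1$ or $kh\le1/6$. In both cases $\varrho^{\,k-1}\in[1/2,1]$.

The components of $x$ orthogonal to $v$ and $v^\perp$ contribute zero to the mean. Suppose that $\vartheta>0$, and put $a=x^\top v$. Integrating over $x^\top v^\perp$ gives

$$\mathbb E\big[y\,\mathbf 1\{|a|\le h\}\,x^\top v^\perp\big]=2\,\mathbb E_\xi\int_{-h}^h\varphi(a)\,\varphi\Big(\frac{a\cos\vartheta+\xi/b}{\sin\vartheta}\Big)\,da .$$

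The integrand is $\sin\vartheta$ times the joint density of $(x^\top v,x^\top v^*)$ at $(a,-\xi/b)$. Factoring that density in the other order shows that the expression equals $\lambda'\sin\vartheta$, where

$$\lambda'=2\,\mathbb E\Big[\varphi(\xi/b)\,\mathbf 1\big\{|g\sin\vartheta-(\xi/b)\cos\vartheta|\le h\big\}\Big].$$

The indicator equals one whenever $|g|\le1$ and $|\xi|\le1$. Therefore

$$\tfrac18\le2\varphi(1)\,\mathbb P[|g|\le1]\,\mathbb P[|\xi|\le1]\le\lambda'\le2\varphi(0)\le1.$$

Thus $\mathbb EG_i=\lambda\Pi v^*$ with $\lambda\in[1/16,1]$. This also holds when $\vartheta=0$, since both sides vanish. Using $\sin^2\vartheta\ge\|v-v^*\|_2^2/2$,

$$\|v+\mathbb E\bar G-v^*\|_2^2=\|v-v^*\|_2^2-\lambda(2-\lambda)\sin^2\vartheta\le\Big(1-\frac1{32}\Big)r^2. \tag{11}$$

*Fluctuation.* The vector $G_i$ vanishes unless exactly one comparison lies in the band, which has probability at most $kh$. Given all the projections $x_{ij}^\top v$, that comparison's $\Pi x_{ij}$ is a standard Gaussian in the range of $\Pi$. Hence, for unit $\eta$,

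$$\mathbb E|\eta^\top G_i|^q\le kh\,(\tau k)^{-q}\,\frac{q!}2 .$$

Apply (10) with $K_1=h/(\tau^2k)$ and $K_2=1/(\tau k)$. By the choice of $n_s$ and $r\le h$, we obtain $\|\bar G-\mathbb E\bar G\|_2\le r/128$.

*Contraction.* Combining this with (11) gives

$$\|v+\bar G-v^*\|_2\le\Big(1-\frac1{64}\Big)r+\frac r{128}=\frac{127}{128}\,r.$$

Since $\bar G\perp v$, we have $\|v+\bar G\|_2\ge1$. Normalization is therefore projection onto the unit ball, which does not increase the distance to $v^*$. A union bound over the $S+1$ groups proves the accuracy claim.

*Number of users.* We have $1/k_s\le2/m+12h_s$ and $h_s=r_s+1/b$. Thus

$$n_s\le\frac{Cd'}{\varepsilon^2}\Big(1+\frac1{mr_s}+\frac1{b\min\{m,b\}\,r_s^2}\Big).$$

There are $O(\ln(1/\alpha))$ stages, and the radii $r_s\ge\alpha$ decrease geometrically. Hence $\sum_sn_s\le Cd'\Gamma/\varepsilon^2$. Each $G_i$ has at most one nonzero term and is computed in time $O(k_sd)$. ∎

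### A.5 Proof of Theorem 4

Let $\mathcal K=\{1,2,4,\dots\}\cap[1,m]$. Then $\frac12\log_2(2m)\le|\mathcal K|\le\log_2(2m)$.

**Part (a).** Divide the users evenly among the parity lengths in $\mathcal K$. Each length then has at least as many users as Algorithm 2 needs in total. The decoder can form the required disjoint groups after the release.

**Part (b).** Use the family (8) with $u=x^\top e_1$. Since $\mathbb Ey=0$ for every $b$, $r$ and direction, the weights $w_k$ of Lemma 1 are the same in all these instances.

By (7) and (9), $\rho\le1-1/(3b)$ and $\rho-\bar\rho\le br^2$. Using $\rho^k-\bar\rho^k\le k\rho^{k-1}(\rho-\bar\rho)$ in (2) gives

$$I(X;Z\mid U)\le1+b^2r^2\,T_b,\qquad T_b=\sum_kw_k\,\frac kb\,e^{-(k-1)/(3b)} .$$

For every $k$, summing over dyadic values of $b$ gives $\sum_{b\in\mathcal K}(k/b)e^{-(k-1)/(3b)}\le C$. Hence

$$\sum_{b\in\mathcal K}T_b\le C\sum_kw_k\le Cn\varepsilon^2 .$$

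Some $b\in\mathcal K$, depending only on the mechanism, therefore has $T_b\le Cn\varepsilon^2/\log_2(2m)$. For this $b$, Lemma 2 with $r=6\alpha$ shows that success probability $2/3$ requires

$$cd\le\frac{n\varepsilon^2b^2\alpha^2}{\log_2(2m)}. \qquad∎$$
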